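# Optimal Dynamic Regret for Private Online Learning with Strongly Convex Costs and Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Thakurta gave an $\epsilon$-differentially private algorithm whose regret on $T$ Lipschitz, strongly convex costs in $\mathbb R^p$ is $O(p\log^{2.5}T/\epsilon)$ against the best fixed point. We replace the fixed point by an arbitrary comparator sequence of path length $P$, and determine the minimax regret up to universal constants. Let $k=\lceil p/\epsilon\rceil$, and normalize the Lipschitz and strong convexity constants to one. Against adversaries that see the current output before choosing the cost, the rate is
$$\Theta\Big(\min\big\{T,\ k\log(2+T/k)+k^{2/3}T^{1/3}P^{2/3}\big\}\Big).$$
The upper bound holds on every compact convex set, and the lower bound holds on a Euclidean ball. Our algorithm knows neither $P$ nor the strong convexity constant, and its guarantee extends to all time intervals at once with high probability. Oblivious adversaries force the same rate when $p\ge2$, $\epsilon\le p$ and $T\le p^2/\epsilon$. For longer horizons we prove a weaker oblivious lower bound and do not determine the oblivious rate.

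## 1 Introduction

An online learner that is trained on personal data publishes a new model at every step, and each model can leak information about earlier individuals. Private online learning limits this leakage while competing with the best fixed model. When the population drifts, however, every fixed model may be poor. We ask what privacy costs when the benchmark is allowed to move.

**Setting.** Let $\mathcal C\subset\mathbb R^p$ be compact and convex, with diameter $D>0$. All norms are Euclidean. In round $t\in[T]$ the learner outputs $w_t\in\mathcal C$ and then receives a convex cost $f_t$. Costs are *$L$-Lipschitz*, meaning that each comes with subgradients satisfying $\|\nabla f_t(w)\|\le L$ on $\mathcal C$. A cost is *$H$-strongly convex* if
$$f_t(u)\ge f_t(w)+\langle\nabla f_t(w),u-w\rangle+\tfrac H2\|u-w\|^2\qquad\text{for all }u,w\in\mathcal C.$$
Adding this inequality to the one with $u,w$ exchanged gives $HD\le 2L$.

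An *oblivious* adversary fixes the costs in advance. An *adaptive* adversary chooses $f_t$ after seeing $w_1,\dots,w_t$. For an interval $I\subseteq[T]$ and a sequence $u=(u_t)$ in $\mathcal C$, define
$$\mathrm{Regret}_I(u)=\sum_{t\in I}\big(f_t(w_t)-f_t(u_t)\big),\qquad P_I(u)=\sum_{t,t+1\in I}\|u_{t+1}-u_t\|.$$
The *dynamic regret* [Zin03] with budget $P$ is
$$\mathrm{Reg}(P)=\mathbb E\Big[\sup_{u:\,P_{[T]}(u)\le P}\mathrm{Regret}_{[T]}(u)\Big].$$
The usual static regret is $\mathrm{Reg}(0)$.

**Definition 1 (Differential privacy [DMNS06, JKT12]).** An online algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(F)\in S]\le e^\epsilon\Pr[\mathcal A(F')\in S]$ for all cost sequences $F,F'$ that differ in one cost and all measurable sets $S$ of output sequences.

**Previous work.** Following Jain, Kothari and Thakurta [JKT12], Smith and Thakurta [ST13, Theorem 4] obtained static regret $O\big(p(L+H\|\mathcal C\|)^2\log^{2.5}T/(\epsilon H)\big)$ for strongly convex costs. Later work improved the static regret for linear and general convex costs [AS17, KMS+21, AFKT23, AKLT24]. For oblivious Lipschitz costs, Asi et al. [AFK+26] recently obtained $\tilde O(p^2\sqrt T+p^5/\epsilon)$.

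Less is known about moving benchmarks under privacy. Saha, Raman and Asi [SRA25] study switching comparators for finitely many experts. Zhang et al. [ZZFJ24] compare with per-round minimizers in a federated model. We know of no earlier minimax rate for private dynamic regret with strongly convex costs.

Without privacy, Baby and Wang [BW21, BW22] established the rate $T^{1/3}P^{2/3}$ up to logarithmic and dimension factors. Dimension-free bounds appear in [WYY+26] and bounds on every interval in [WZZ26], both with logarithmic factors.

**Our contributions.** Throughout, $O$ and $\Omega$ hide only universal constants. Write
$$k=\lceil p/\epsilon\rceil,\qquad \bar P=\frac{HP}{L},\qquad \mathcal R(T,P)=\frac{L^2}{H}\min\Big\{T,\ k\log\Big(2+\frac Tk\Big)+k^{2/3}T^{1/3}\bar P^{2/3}\Big\}.$$

| Result | Comparator | Adversary and restrictions | Regret |
|---|---|---|---|
| [ST13] | fixed | $H$ known | $O\big(\frac{p(L+H\Vert\mathcal C\Vert)^2}{\epsilon H}\log^{2.5}T\big)$ |
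| Theorem 3 | path length $P$ | adaptive; $H$ and $P$ unknown | $O(\mathcal R(T,P))$ |
| Theorem 5 | path length $P$ | adaptive; ball of radius $L/(2H)$ | $\Omega(\mathcal R(T,P))$ |
| Theorem 6 | path length $P$ | oblivious; same ball, $p\ge2$, $\epsilon\le p$, $T\le kp$ | $\Omega(\mathcal R(T,P))$ |

*Table 1: Regret of $\epsilon$-differentially private algorithms for $L$-Lipschitz, $H$-strongly convex costs.*

Theorem 3 strengthens the guarantee of [ST13] under the same privacy notion and the same feedback, namely one gradient per round. At $P=0$ it replaces $\log^{2.5}T$ by $\log(2+T/k)$. Its main content is the case $P>0$, where the lower bounds show that privacy multiplies the non-private path term by $k^{2/3}$. In the range of Theorem 6 this is so even for oblivious costs.

**Techniques.** We release one noisy gradient per batch of rounds, a standard device in private learning (see, e.g., [TD17]). Batching a known non-private learner would lose logarithmic factors. We avoid that loss, and handle comparators that depend on the noise, with four ingredients.

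- The release is unbiased and lies on a sphere, as in [DJW18]. We sample it from the Poisson kernel using Malmheden's chord construction [Mal34].
- The base learner is centered mirror descent [JC22] with a Lipschitz regularizer whose center follows the iterates. Recentering to exploit strong convexity appears in [CO18].
- Base learners are combined using the tilted weights of MetaGrad [EK16], with sleeping experts as in [HS09, ZWT+21].
- The noise is controlled by turning a regret inequality into a martingale inequality, following [RS17].

The lower bounds use the packing method [HT10] inside online constructions. The adaptive one builds on the quadratic games of [ABRT08]. The oblivious one hides a random orthonormal frame, a device familiar from oracle complexity [NY83].

## 2 Private Online Learning: Moving Comparators

### 2.1 The algorithm

The algorithm uses two subroutines, given in Appendix A. $\mathsf{Chord}$ (Algorithm 2) maps a vector in the unit ball to an unbiased estimate of norm 2. $\mathsf{Track}(h,\lambda)$ (Algorithm 3) is a deterministic learner for $h$-strongly convex costs. Its parameter $\lambda$ is the price it pays per unit of comparator movement.

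---

**Algorithm 1: Private tracking**

**Input:** the set $\mathcal C$, Lipschitz bound $L$, horizon $T$, privacy parameter $\epsilon$.

1. Set $b=4k$ and $N=\lceil T/b\rceil$. Split the rounds into $N$ consecutive batches of length $b$; the last may be shorter.
2. Create an expert $a=(s,h,\lambda)$ for all $s\in[N]$, $h=2^{-i}L/D$ and $\lambda=4\cdot2^{i'}$, where $0\le i,i'\le\lceil\log_2N\rceil$. It runs $\mathsf{Track}(h,\lambda)$, is awake from batch $s$ on, and has initial weight $q_a=1$.
3. For each batch $j=1,\dots,N$:
   - (a) Let $x_{a,j}$ be the point of expert $a$. In every round of the batch, **output** $z_j=\sum_a h_aq_ax_{a,j}\big/\sum_a h_aq_a$, where the sums are over awake experts. Stop if the batch is incomplete.
   - (b) Let $g_j$ be the average of $\nabla f_t(z_j)$ over the batch. Set $\hat g_j=L\cdot\mathsf{Chord}(g_j/L)$.
   - (c) Define $\ell_j^h(w)=\langle\hat g_j,w-z_j\rangle+\frac h2\|w-z_j\|^2$.
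   - (d) For each awake $a=(s,h,\lambda)$, multiply $q_a$ by $\exp\big(-\frac{h}{18L^2}\ell_j^h(x_{a,j})\big)$ and pass $\ell_j^h$ to its tracker.

---

Each tracker stores two vectors and solves one convex minimization over $\mathcal C$ per batch. If only intervals starting at round 1 matter, the experts with $s=1$ suffice. There are $O(\log^2(2+T/k))$ of these.

### 2.2 Privacy and utility guarantees

**Theorem 2 (Privacy guarantee).** *For $L$-Lipschitz costs, Algorithm 1 is $\epsilon$-differentially private.*

**Theorem 3 (Regret guarantee).** *Let $\beta\in(0,1)$ and $\Gamma=\log\big((2+T/k)/\beta\big)$. Run Algorithm 1 against any adaptive adversary playing $L$-Lipschitz convex costs. With probability at least $1-\beta$,*
$$\mathrm{Regret}_I(u)=O\left(\frac{kL^2\Gamma}{H}+\Big(\frac{k^2L^4\,|I|\,P_I(u)^2}{H}\Big)^{1/3}\right)$$
*simultaneously for every interval $I$, every sequence $u$ in $\mathcal C$, and every $H>0$ such that the costs in $I$ are $H$-strongly convex.*

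*In particular, if all costs are $H$-strongly convex, then $\mathrm{Reg}(P)=O(\mathcal R(T,P))$ for every $P\ge0$.*

The same run also covers intervals with no curvature.

**Theorem 4 (General convex costs).** *On the event of Theorem 3, every interval $I$ and every sequence $u$ in $\mathcal C$ satisfy*
$$\mathrm{Regret}_I(u)=O\Big(L\sqrt{k\,|I|\,D\,(D\Gamma+P_I(u))}\Big).$$

The proofs are in Appendices B and C.

## 3 Private Online Learning: Lower Bounds

In this section $\mathcal C$ is the ball of radius $L/(2H)$ about the origin. The algorithm may see each cost function in full and may know $H$ and $P$.

**Theorem 5 (Adaptive adversary).** *For all $p,T\ge1$, $\epsilon>0$ and $P\ge0$, there is an adaptive adversary playing $L$-Lipschitz, $H$-strongly convex quadratics against which every $\epsilon$-differentially private algorithm has $\mathrm{Reg}(P)=\Omega(\mathcal R(T,P))$.*

**Theorem 6 (Oblivious adversary).** *Let $p\ge2$, $0<\epsilon\le p$, $T\ge1$ and $P\ge0$. For every $\epsilon$-differentially private algorithm there is a fixed sequence of $L$-Lipschitz, $H$-strongly convex costs on which*
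$$\mathrm{Reg}(P)=\Omega\left(\frac{L^2}{H}\min\Big\{T,\ k\log\big(2+\min\{T/k,\,p\}\big)+\min\big\{k^{2/3}T^{1/3}\bar P^{2/3},\ k\sqrt p\,\bar P\big\}\Big\}\right).$$
*If $T\le kp$, this is $\Omega(\mathcal R(T,P))$ for every $P$.*

Beyond $T\le kp$, the path term in Theorem 6 still matches Theorem 3 whenever $T\le kp^{3/2}\bar P$.

Both proofs build a block of about $mk$ rounds that forces regret $\Omega(k)$ against a point of norm $O(m^{-1/2})$, in normalized units. Repeating the block $T/(mk)$ times uses path length about $T/(km^{3/2})$. Setting this equal to $P$ gives the path term. Details are in Appendix D.

## 4 Open Questions

The oblivious rate for $T\gg kp$ is not determined here. The static result of [AFK+26] suggests that in low dimension it is smaller than $\mathcal R(T,P)$. Theorem 5 lets $f_t$ depend on $w_t$; for adversaries that see only earlier outputs, our only lower bound is Theorem 6. We also leave open the exact rate under $(\epsilon,\delta)$-differential privacy.

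## A Algorithms for Release and Tracking

---

**Algorithm 2: $\mathsf{Chord}(x)$, for $\|x\|\le1$**

1. Draw $\theta$ uniformly from the unit sphere.
2. Find $r,r'>0$ with $\|x+r\theta\|=\|x-r'\theta\|=2$.
3. Return $x+r\theta$ with probability $r'/(r+r')$, and $x-r'\theta$ otherwise.

---

We state the tracker in normalized units, on a compact convex set $K$ of diameter at most 2. It uses the regularizer
$$\psi_\lambda(v)=\lambda\|v\|-256\log\big(1+\lambda\|v\|/256\big).$$

---

**Algorithm 3: Tracker with parameter $\lambda\ge4$**

1. Start from a fixed point $x_1=c_1\in K$. Write $\lambda_j=\min\{\lambda,4\sqrt j\}$ and $R_j(x)=\psi_{\lambda_j}(x-c_j)$.
2. At step $j$, play $x_j$ and receive a cost $\ell_j$.
3. Set $\gamma_j=\|x_j-c_j\|/(64\lambda_j)$ and $c_{j+1}=c_j+\gamma_j(x_j-c_j)$.
4. Set $x_{j+1}=\arg\min_{x\in K}\ \langle\nabla\ell_j(x_j)-\nabla R_j(x_j),x\rangle+R_{j+1}(x)$.

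---

For $h\le L/D$, $\mathsf{Track}(h,\lambda)$ runs Algorithm 3 on $K=\frac{h}{4L}\mathcal C$ with the costs $x\mapsto\frac{h}{16L^2}\ell_j(4Lx/h)$, and scales its points back to $\mathcal C$. This rescaling turns $4L$-Lipschitz, $h$-strongly convex costs into $1$-Lipschitz, $1$-strongly convex ones.

## B Privacy and Utility Guarantees of Algorithm 1

### B.1 Privacy guarantee

**Lemma 7.** *$\mathsf{Chord}(x)$ has norm 2 and mean $x$. The logarithm of its density at any point of the sphere of radius 2 is a $2p$-Lipschitz function of $x$ on the unit ball.*

*Proof.* The first statement holds conditionally on $\theta$.

Let $\omega$ be the area of the unit sphere, with $\omega=2$ and counting measure if $p=1$. The endpoint $y=x+r\theta$ has surface density $\cos\phi/(\omega r^{p-1})$, where $\phi$ is the angle between $\theta$ and the outer normal at $y$. The chord has length $r+r'=4\cos\phi$, and $rr'=4-\|x\|^2$. The directions $\pm\theta$ give the same chord. So the output density is
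$$2\cdot\frac{\cos\phi}{\omega r^{p-1}}\cdot\frac{r'}{4\cos\phi}=\frac{4-\|x\|^2}{2\omega\|y-x\|^p}.$$
Since $\|x\|\le1$ and $\|y-x\|\ge1$, the gradient in $x$ of its logarithm has norm at most $2/3+p\le2p$. ∎

*Proof of Theorem 2.* Each $z_j$ is a deterministic function of $\hat g_1,\dots,\hat g_{j-1}$. It therefore suffices to show that the sequence $(\hat g_j)$ is private. Its joint density is a product of conditional densities, one for each complete batch.

Changing one cost affects at most one factor. In that factor, the argument $g_j/L$ moves by at most $2/b$. By Lemma 7, the density changes by a factor of at most $e^{4p/b}=e^{p/k}\le e^\epsilon$. ∎

### B.2 Regret guarantee

*Proof of Theorem 3.* The argument has three stages. Lemma 8 analyzes one tracker. Lemma 9 combines the trackers and controls the noise. Lemma 10 passes from batches back to rounds.

**Lemma 8.** *For $1$-Lipschitz, $1$-strongly convex costs, and any $v_1,\dots,v_n\in K$ of path length at most $P$, Algorithm 3 satisfies*
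$$\sum_{j=1}^n\big(\ell_j(x_j)-\ell_j(v_j)\big)=O\big(\log(2n)+n/\lambda^2+\lambda P\big).$$

*Proof.* Put $\nu=256/\lambda$. Then $\nabla\psi_\lambda(v)=\lambda v/(\|v\|+\nu)$, and differentiation gives
$$\|\nabla\psi_\lambda\|\le\lambda,\qquad\nabla^2\psi_\lambda(v)\succeq\frac{256}{(\|v\|+\nu)^2}I,\qquad 0\le\partial_\lambda\psi_\lambda(v)\le\|v\|.\tag{1}$$
Define
$$B_j(v)=R_j(v)-R_j(x_j)-\langle\nabla R_j(x_j),v-x_j\rangle,\qquad\Psi_j(v)=B_j(v)+4\lambda_j\|c_j-v\|.$$
The potential $\Psi_j$ is nonnegative and $6\lambda_j$-Lipschitz, and $\Psi_1\le48$ on $K$.

Fix $j$ and $v\in K$. Write $d=\|x_j-c_j\|$, $\Delta=\|x_j-v\|$, $\delta=\lambda_{j+1}-\lambda_j$ and $E=R_{j+1}-R_j$. Optimality of $x_{j+1}$ gives
$$\langle\nabla\ell_j(x_j),x_{j+1}-v\rangle\le\langle\nabla R_{j+1}(x_{j+1})-\nabla R_j(x_j),v-x_{j+1}\rangle.$$
Expanding the right side and using $\|\nabla\ell_j\|\le1$, we get
$$\langle\nabla\ell_j(x_j),x_j-v\rangle\le B_j(v)-B_{j+1}(v)+\big[E(v)-E(x_{j+1})\big]+\big[\|x_{j+1}-x_j\|-B_j(x_{j+1})\big].\tag{2}$$

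*Change of regularizer.* We have $\gamma_j\le1$, so $\|v-c_{j+1}\|\le d+\Delta$. Also $\lambda_j\|c_{j+1}-c_j\|=d^2/64$. Move the center first and then increase $\lambda_j$. By (1),
$$E(v)-E(x_{j+1})\le d^2/32+\delta(d+\Delta).\tag{3}$$

*Stability.* Let $r=d+256/\lambda_j\le66$, $q=r/256\le1/2$ and $\sigma=\|x_{j+1}-x_j\|/r$. Integrating the Hessian bound along the segment from $x_j$ gives
$$B_j(x_{j+1})\ge\int_0^{\sigma r}\frac{256(\sigma r-\tau)}{(r+\tau)^2}\,d\tau=256\big(\sigma-\log(1+\sigma)\big).$$
Maximizing over $\sigma\ge0$,
$$\|x_{j+1}-x_j\|-B_j(x_{j+1})\le256\big(-q-\log(1-q)\big)\le256q^2\le\frac{d^2}{128}+\frac{512}{\lambda_j^2}.\tag{4}$$

*Progress of the center.* By convexity and $\|c_j-v\|\ge d-\Delta$, we have $\|c_{j+1}-v\|\le\|c_j-v\|+\gamma_j(2\Delta-d)$. Hence
$$4\lambda_{j+1}\|c_{j+1}-v\|-4\lambda_j\|c_j-v\|\le\frac{d\Delta}{8}-\frac{d^2}{16}+4\delta(d+\Delta).\tag{5}$$

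Combining (2)–(5),
$$\langle\nabla\ell_j(x_j),x_j-v\rangle+\Psi_{j+1}(v)-\Psi_j(v)\le-\frac{3d^2}{128}+\frac{d\Delta}{8}+5\delta(d+\Delta)+\frac{512}{\lambda_j^2}.$$
Now use
$$\frac{d\Delta}8\le\frac{d^2}{64}+\frac{\Delta^2}4,\qquad5\delta d\le\frac{d^2}{128}+800\delta^2,\qquad5\delta\Delta\le\frac{\Delta^2}4+25\delta^2.$$
The right side is then at most $\Delta^2/2+825\delta^2+512/\lambda_j^2$. Strong convexity absorbs $\Delta^2/2$. Since $\delta^2\le4/j$ and $\lambda_j^{-2}\le\lambda^{-2}+1/(16j)$,
$$\ell_j(x_j)-\ell_j(v)\le\Psi_j(v)-\Psi_{j+1}(v)+3332/j+512/\lambda^2.$$
Set $v=v_j$ and sum. Replacing $v_j$ by $v_{j+1}$ in $\Psi_{j+1}$ costs at most $6\lambda\|v_{j+1}-v_j\|$. ∎

After rescaling, the regret of $\mathsf{Track}(h,\lambda)$ over $n$ steps of $4L$-Lipschitz, $h$-strongly convex costs is
$$O\Big(\frac{L^2}{h}\big(\log(2n)+n/\lambda^2\big)+\lambda LP\Big).\tag{6}$$

**Lemma 9.** *With probability at least $1-\beta$, the following holds for every $h$ in the grid, every run of $n$ consecutive complete batches, and every sequence $(v_j)$ in $\mathcal C$ with path length at most $P$ on that run:*
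$$\sum_j\Big(\langle g_j,z_j-v_j\rangle-h\|z_j-v_j\|^2\Big)=O\Big(\frac{L^2\Gamma}{h}+LP+\Big(\frac{L^4nP^2}{h}\Big)^{1/3}\Big).$$

*Proof.* Let $M$ be the number of experts, so $\log M=O(\log(2+T/k))$. Put $\alpha_h=h/(18L^2)$. If $\|\xi\|\le3L$, $\|x\|\le D$ and $h\le L/D$, then
$$\exp\Big(-\alpha_h\big(\langle\xi,x\rangle+\tfrac h2\|x\|^2\big)\Big)\le1-\alpha_h\langle\xi,x\rangle.\tag{7}$$
Indeed, $y=-\alpha_h\langle\xi,x\rangle$ satisfies $|y|\le1/6$ and $y^2\le\alpha_hh\|x\|^2/2$, and $e^{y-y^2}\le1+y$ for $y\ge-1/2$.

Apply (7) with $\xi=\hat g_j$ and $x=x_{a,j}-z_j$. The choice of $z_j$ makes $\sum_aq_a\alpha_{h_a}(x_{a,j}-z_j)=0$, where the sum is over awake experts. So the total weight never increases, and every weight stays at most $M$.

For the analysis only, run a second copy of every expert on the costs
$$\tilde\ell_j^h(w)=\langle g_j-\hat g_j,w-z_j\rangle+\tfrac h2\|w-z_j\|^2.$$
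Let its points be $\tilde x_{a,j}$, and update its weight $\tilde q_a$ by the same rule. Condition on everything before the call to $\mathsf{Chord}$ in batch $j$. Then $z_j$, $g_j$ and $\tilde x_{a,j}$ are fixed, while $g_j-\hat g_j$ has mean zero and norm at most $3L$. By (7), $\sum_a\tilde q_a$ is a nonnegative supermartingale starting at $M$. By Ville's maximal inequality, with probability at least $1-\beta$ it never exceeds $M/\beta$. Assume this event.

Take an expert $a=(s,h,\lambda)$, where $s$ is the first batch of the run. The two weight bounds give
$$-\sum_j\ell_j^h(x_{a,j})\le\frac{\log M}{\alpha_h},\qquad-\sum_j\tilde\ell_j^h(\tilde x_{a,j})\le\frac{\log(M/\beta)}{\alpha_h}.$$
Both cost sequences are $4L$-Lipschitz and $h$-strongly convex on $\mathcal C$, so (6) applies to both. The sum in the lemma equals $-\sum_j(\ell_j^h+\tilde\ell_j^h)(v_j)$. It is therefore
$$O\Big(\frac{L^2}h\big(\Gamma+n/\lambda^2\big)+\lambda LP\Big).$$

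Let $\lambda^*=(nL/(hP))^{1/3}$, with $\lambda^*=\infty$ if $P=0$. If some grid value is at least $\lambda^*$, take the smallest one; then $\lambda^*\le\lambda\le4+2\lambda^*$. Otherwise take the largest; then $n/\lambda^2\le1$ and $\lambda\le\lambda^*$. In both cases the claimed bound follows. ∎

**Lemma 10.** *On the event of Lemma 9, let $I$ be an interval whose costs are $H$-strongly convex, with $H\ge0$. For every $h\in(0,L/D]$ and every $u$, writing $P=P_I(u)$,*
$$\mathrm{Regret}_I(u)\le(h-H/2)_+\,|I|D^2+O\Big(\frac{kL^2\Gamma}{h}+\Big(\frac{k^2L^4|I|P^2}{h}\Big)^{1/3}\Big).\tag{8}$$

*Proof.* If $h$ is below the grid, then $h<L/(DN)$, and the regret is at most $bNLD\le bL^2/h$. Otherwise, rounding $h$ down loses at most a factor 2. So assume that $h$ is in the grid.

At most $2b$ rounds of $I$ lie outside the complete batches contained in $I$. Each contributes at most $LD\le L^2/h$. In a remaining batch $j$, let $v_j$ be the comparator in its first round. For $t$ in that batch,
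$$f_t(z_j)-f_t(u_t)\le\langle\nabla f_t(z_j),z_j-v_j\rangle-h\|z_j-v_j\|^2+(h-H/2)_+D^2+L\|u_t-v_j\|.$$
The last terms sum to at most $bLP$, and $(v_j)$ has path length at most $P$. The first two terms sum to $b$ times the left side of Lemma 9, with $bn\le|I|$. This gives (8) with an additional term $O(kLP)$.

The regret is also at most $|I|L^2/h$. The additional term can thus be replaced by
$$O\big(\min\{kLP,\ |I|L^2/h\}\big)=O\big((kLP)^{2/3}(|I|L^2/h)^{1/3}\big),$$
which already appears in (8). ∎

To finish the proof of Theorem 3, take $h=H/2\le L/D$ in (8). For the bound in expectation, integrate the tail bound over $\beta$, and use that the regret never exceeds $TLD\le2TL^2/H$. ∎

## C Results for General Convex Costs

*Proof of Theorem 4.* Write $P=P_I(u)$ and $Y=\Gamma+P/D$. The claim is that the regret is $O(LD\sqrt{k|I|Y})$. If $kY>|I|$, this follows from the trivial bound $LD|I|$.

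Otherwise apply (8) with $H=0$ and $h=(L/D)\sqrt{kY/|I|}$. The first term equals $LD\sqrt{k|I|Y}$. The other two are at most a constant times this, since $\Gamma\le Y$ and $P\le DY$. ∎

## D Proofs of the Lower Bounds

Scale points by $16H/L$ and costs by $256H/L^2$. We may then assume that $H=1$, $L=16$, and $\mathcal C$ is the ball of radius 8. In this appendix $P$ denotes the scaled budget, which is $16\bar P$. Let $f^0(w)=\frac12\|w\|^2$.

A *phase* consists of $k$ consecutive rounds. For integers $0\le i_0<r$, an *$(i_0,r)$-block* is an adversary strategy that lasts $2^r-1$ phases and then names a point $u$. We require two properties:

- $\|u\|\le7\cdot2^{-i_0/2}$ always.
- Against any $\epsilon$-differentially private algorithm, also after earlier blocks of the same construction, the expected regret in the block against $u$ is $\Omega(k(r-i_0))$.

We divide a block into levels $i=0,\dots,r-1$. Level $i$ consists of the phases $2^i,\dots,2^{i+1}-1$.

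### D.1 Blocks for an adaptive adversary

**Lemma 11.** *If $\epsilon(k-1)\le p$, then adaptive $(i_0,r)$-blocks with quadratic costs exist for all $0\le i_0<r$.*

*Proof.* Fix a finite set $\mathcal G$ of unit vectors such that $\max_{g\in\mathcal G}\langle g,v\rangle\ge\|v\|/2$ for all $v$. In level $i$, the costs are
$$f_t(w)=\langle g_t,w-y_i\rangle+\tfrac12\|w-y_i\|^2,\qquad g_t\in\mathcal G\cup\{0\}.$$
Here $y_0=0$, and $y_{i+1}$ minimizes over $\mathbb R^p$ the total cost of levels $0,\dots,i$. In levels $i<i_0$, every $g_t$ is zero. The block names $u=y_r$.

*Play within a level.* Fix $i\ge i_0$, and put $m=2^i$, $n=mk$ and $\rho=1/(96m)$. Number the phases of this level $1,\dots,m$. Let $S_j$ be the sum of the level's vectors $g_t$ before phase $j$, and let $S=S_{m+1}$.

Call phase $j$ *active* if $\|S_j\|<k\sqrt m$. In an inactive phase, set $g_t=0$; all later phases of the level are then inactive too. In an active phase, draw $\sigma_j$ uniformly from the unit ball and set
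$$\zeta_j=y_i-\frac{S_j}{4n}+\rho\sigma_j.$$
After seeing $w_t$, choose $g_t\in\mathcal G$ with $\langle g_t,w_t-\zeta_j\rangle\ge\frac12\|w_t-\zeta_j\|$. This rule ensures $\|S\|\le k\sqrt m+k\le2k\sqrt m$.

*The comparator.* The total cost through level $i$ has Hessian $\mu I$, where $\mu=(2m-1)k\in[n,2n]$. Hence $y_{i+1}=y_i-S/\mu$, and the minimum total cost decreases in this level by $\|S\|^2/(2\mu)\ge\|S\|^2/(4n)$.

In particular $\|y_{i+1}-y_i\|\le2\cdot2^{-i/2}$. Summing, all centers have norm at most $7\cdot2^{-i_0/2}$, and all gradients have norm at most $1+8+7=16$. The regret against $y_r$ is at least $\sum_{i\ge i_0}X_i$, where
$$X_i=\sum_{t\in\text{level }i}\langle g_t,w_t-y_i\rangle+\frac{\|S\|^2}{4n}.$$

*The learner cannot locate $\zeta_j$.* We claim that for every round $t$ of phase $j$,
$$\Pr\big[j\text{ active},\ \|w_t-\zeta_j\|\le\rho/6\big]\le\tfrac12\Pr[j\text{ active}].\tag{9}$$
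Let $\Pr^0$ refer to the interaction in which the adversary plays $f^0$ from the start of phase $j$. Fix the adversary's coins. It can then produce only finitely many cost sequences $F=(f_1,\dots,f_{t-1})$.

Let $\mathcal W_F$ be the set of output sequences $(w_1,\dots,w_t)$ to which it responds with $F$. Let $F^0$ be $F$ with the costs of phase $j$ replaced by $f^0$. At most $k-1$ costs are replaced. By group privacy, every event $\mathcal E$ concerning the first $t$ outputs satisfies
$$\Pr[\mathcal E]=\sum_F\Pr[\mathcal A(F)\in\mathcal E\cap\mathcal W_F]\le e^p\sum_F\Pr[\mathcal A(F^0)\in\mathcal E\cap\mathcal W_F]=e^p\,{\Pr}^0[\mathcal E].$$
For the last equality, group the sequences $F$ by their part before phase $j$.

Now average over the adversary's coins. Under $\Pr^0$, the vector $\sigma_j$ is independent of $(w_t,y_i,S_j)$. Comparing volumes, the event in (9) has $\Pr^0$-probability at most $6^{-p}\Pr[j\text{ active}]$. Since $(e/6)^p<1/2$, (9) follows.

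*Regret of a level.* For an active phase, put $G_j=S_{j+1}-S_j$. Then
$$\langle G_j,\zeta_j-y_i\rangle\ge-\frac{\|S_{j+1}\|^2-\|S_j\|^2}{8n}+\frac{\|G_j\|^2}{8n}-\rho\|G_j\|\ge-\frac{\|S_{j+1}\|^2-\|S_j\|^2}{8n}-2n\rho^2.$$
Summing over the phases,
$$X_i\ge\frac{\|S\|^2}{8n}+\sum_{j\text{ active}}\Big(\frac12\sum_{t\in\text{phase }j}\|w_t-\zeta_j\|-2n\rho^2\Big).$$
By (9), phase $j$ contributes in expectation at least
$$\Big(\frac{k\rho}{24}-2n\rho^2\Big)\Pr[j\text{ active}]=\frac{k}{4608\,m}\Pr[j\text{ active}].$$
Let $\pi$ be the probability that phase $m$ is active. Every phase is active with probability at least $\pi$. If phase $m$ is inactive, then $\|S\|^2/(8n)\ge k/8$. Therefore
$$\mathbb EX_i\ge(1-\pi)\frac k8+\pi\frac k{4608}\ge\frac k{4608}.\qquad∎$$

### D.2 Blocks for an oblivious adversary

**Lemma 12.** *If $p\ge2$ and $\epsilon k\le2p$, then randomized oblivious $(i_0,r)$-blocks exist whenever $2^r-1\le p/2$.*

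*Proof.* Let $M=2^r-1$, $\gamma=e^{-48}$ and $\eta=\gamma/256$. Draw a uniformly random orthonormal frame $v_1,\dots,v_M$ and independent uniform signs $\sigma_1,\dots,\sigma_M$, independently of other blocks.

For $j$ in level $i$, set $\alpha_j=\eta2^{-i}$ if $i\ge i_0$, and $\alpha_j=0$ otherwise. For $0\le j\le M$, define
$$y_j=\sum_{l\le j}\alpha_l\sigma_lv_l,\qquad V_j=\mathrm{span}(v_{j+1},\dots,v_M),\qquad K_j=y_j+V_j.$$
Throughout phase $j$, the cost is
$$f(w)=\mathrm{dist}(w,K_j)+\tfrac12\|w-y_j\|^2.$$

The block names $u=y_M$. This point lies in every $K_j$, and $\|u\|^2\le2\eta^22^{-i_0}$. The costs are $1$-strongly convex and $16$-Lipschitz on $\mathcal C$. The total cost of $u$ is
$$\frac k2\sum_j\sum_{l>j}\alpha_l^2\le\frac k2\sum_ll\,\alpha_l^2\le k\eta^2(r-i_0).\tag{10}$$

Fix a position $\tau\in[k]$. Let $x_j$ be the output at position $\tau$ of phase $j$, and let $x_0=0\in K_0$. Put $\Delta_j=\mathrm{dist}(x_j,K_j)$. Fix a level $i\ge i_0$, and write $m=2^i$ and $\alpha=\eta/m$.

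Let $d_j$ be the projection of $x_j-x_{j-1}$ onto $V_j^\perp$. Let $\mathcal E_j$ be the event that $d_j\ne0$ and $\mathrm{dist}(d_j,\mathbb Rv_j)\le\gamma\|d_j\|$. Put $Z=\sum_{j=m}^{2m-1}\mathbf 1_{\mathcal E_j}$. We show that privacy keeps $Z$ small, while accuracy makes it large.

*Privacy keeps $Z$ small.* Let $\Pr^0$ refer to the experiment in which the costs in phases $1,\dots,2m-1$ of this block are replaced by $f^0$. There, the outputs $x_1,\dots,x_{2m-1}$ are independent of the frame. Condition on these outputs, and reveal the frame in the reverse order $v_M,v_{M-1},\dots$.

Given $v_{j+1},\dots,v_M$, the vector $d_j$ and all events $\mathcal E_l$ with $j<l<2m$ are determined. The vector $v_j$ is uniform on the unit sphere of $V_j^\perp$, a space of dimension $q\ge p/2+1$. The squared sine of its angle with a fixed line has density $c\,s^{(q-3)/2}(1-s)^{-1/2}$ on $[0,1]$. Substituting $s=\gamma^2s'$ shows that this squared sine is at most $\gamma^2$ with probability at most $\gamma^{q-1}\le\gamma^{p/2}$.

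A union bound over subsets of the level gives $\Pr^0[Z\ge m/4]\le2^m\gamma^{pm/8}$. Fewer than $2mk$ costs were replaced. Group privacy, applied for each fixed choice of the frames and signs, yields
$$\Pr[Z\ge m/4]\le e^{4pm}\,2^m\gamma^{pm/8}=(2e^{-2p})^m<1/8.$$
Hence $\mathbb EZ\le3m/8$.

*Accuracy makes $Z$ large.* Let $\mathcal B_j$ be the event $\sigma_j\langle x_{j-1},v_j\rangle\le0$. Costs before phase $j$ do not involve $\sigma_j$, so $\Pr[\mathcal B_j]\ge1/2$.

Suppose that $\mathcal B_j$ holds and that $\Delta_{j-1},\Delta_j\le\gamma\alpha/4$. Since $K_j-K_{j-1}\subseteq V_{j-1}$,
$$\mathrm{dist}(d_j,\mathbb Rv_j)=\mathrm{dist}(x_j-x_{j-1},V_{j-1})\le\gamma\alpha/2.$$
Every $x\in K_j$ has $\sigma_j\langle x,v_j\rangle=\alpha$, so
$$\|d_j\|\ge\sigma_j\langle x_j-x_{j-1},v_j\rangle\ge\alpha-\Delta_j\ge\alpha/2.$$
Thus $\mathcal E_j$ holds. In all cases, therefore,
$$\mathbf 1_{\mathcal B_j}\le\mathbf 1_{\mathcal E_j}+\frac{4(\Delta_{j-1}+\Delta_j)}{\gamma\alpha}.$$

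Summing over the level and taking expectations gives
$$\sum_{j=m-1}^{2m-1}\mathbb E\Delta_j\ge\frac{\gamma\alpha m}{64}=\frac{\gamma\eta}{64}.$$
Each index $j$ occurs in at most two of these sums, and $\Delta_0=0$. Sum over the levels $i\ge i_0$ and the positions $\tau$. The learner's expected cost is at least $k(r-i_0)\gamma\eta/128=2k\eta^2(r-i_0)$. Subtracting (10) completes the proof. ∎

### D.3 Combining the blocks

*Proof of Theorems 5 and 6.* We always have $\epsilon(k-1)\le p$, and $\epsilon\le p$ implies $\epsilon k\le2p$. The two lemmas use only these upper bounds on the phase length. So if $T<k$, one block with $r=1$ and phase length $T$ gives regret $\Omega(T)$, which suffices.

Assume now that $N=\lfloor T/k\rfloor\ge1$. Set $Q=N$ in the adaptive case and $Q=\min\{N,\lfloor p/2\rfloor\}$ in the oblivious case. Blocks are available whenever $2^r-1\le Q$.

In each block, the comparator is the point that the block names. After the last block, keep its comparator $u$ and fill the remaining rounds with the cost $\frac12\|w-u\|^2$. These rounds contribute nonnegative regret.

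*The logarithmic term.* One block with $i_0=0$ and $r=\lfloor\log_2(Q+1)\rfloor$ has a constant comparator and gives regret $\Omega(k\log(2+Q))$.

*The path term.* Let $P>0$, and put
$$X=N^{1/3}P^{2/3},\qquad m^*=\min\big\{Q,\max\{1,(N/P)^{2/3}\}\big\}.$$
Let $m=2^{r-1}$ be the largest power of two with $2m-1\le m^*$. Then $m^*/4<m\le m^*$. Play
$$J=\min\Big\{\Big\lfloor\frac N{2m-1}\Big\rfloor,\ 1+\Big\lfloor\frac{P\sqrt m}{14}\Big\rfloor\Big\}$$
consecutive $(r-1,r)$-blocks. They fit in the horizon, and their comparator sequence always has path length at most $14(J-1)/\sqrt m\le P$. The expected regret is $\Omega(kJ)$, where
$$J\ge\min\Big\{\frac N{4m},\frac{P\sqrt m}{14}\Big\}=\Omega\big(\min\{N,\ X,\ P\sqrt Q\}\big).$$

If $X\le1$, the logarithmic term already dominates $kX$. If $X>1$, then $P\sqrt N=X^{3/2}\ge X$. So $P\sqrt Q$ can be dropped in the adaptive case and replaced by $P\sqrt p$ in the oblivious case. For the same reason it can be dropped in the oblivious case when $T\le kp$.

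Take the better of the two constructions and undo the scaling. This gives the bounds in both theorems. In the oblivious case, averaging over the frames and signs yields a single fixed cost sequence. ∎
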